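# The Depth of Local Minimizers in Image Deblurring with Bounded Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robini and Zhu [*SIAM J. Imaging Sci.*, 8 (2015), pp. 1752–1797] describe the capture properties of half-quadratic optimization by flooding the objective from a local minimizer. We ask how far the water may have to rise before it reaches a lower point. We consider $n\times n$ images, a convex data term, a blur computed without padding, and a bounded gradient regularizer. For every finite kernel with nonzero sum and at least two nonzero coefficients, we determine the order of the largest possible depth over all data: it is $n$ if the support of the kernel lies on a line, and $n^2$ otherwise. For uniform square kernels, the order $n^2$ is attained with data bounded independently of $n$, and it persists under Tikhonov regularization of strength $\rho\leqslant\rho_0/n^2$, where $\rho_0$ is a positive constant. Conversely, for all the kernels considered and all data, a Tikhonov term reduces every depth to $O(n(1+\rho^{-1/2}))$.

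**Key words.** half-quadratic optimization, nonconvex regularization, image restoration, local minimizers, energy barriers, Tikhonov regularization

**AMS subject classifications.** 49N45, 65K10, 68U10, 90C26, 94A08

## 1. Introduction.

An image is a real function on the grid $\mathsf G:=[1\,..\,n]^2$, which has $N:=n^2$ pixels. We study the landscape of the functional

$$\Theta(\boldsymbol x):=\sum_m\theta_{\rm fid}\big(|(\boldsymbol D\boldsymbol x-\boldsymbol d)(m)|\big)+\sum_{l\in\mathsf G}\theta_{\rm reg}\big(\|\boldsymbol G_l\boldsymbol x\|\big)+\rho\|\boldsymbol x\|^2,\qquad\rho\geqslant0. \tag{1.1}$$

The blur is defined by a real kernel $g$ with finite support $\mathsf S\subset\mathbb Z^2$, and it is computed without padding:

$$(\boldsymbol D\boldsymbol x)(m):=\sum_{s\in\mathsf S}g(s)\,x(m+s)\qquad\text{for all }m\text{ such that }m+\mathsf S\subseteq\mathsf G .$$

We take $n$ large enough for such $m$ to exist. The gradient $\boldsymbol G_l\boldsymbol x\in\mathbb R^2$ has components $x(l)-x(l-e_i)$, $i=1,2$, a component being zero when $l-e_i\notin\mathsf G$.

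The potential functions belong to the class of Robini and Zhu [16]. That is, they are nondecreasing, nonconstant, continuous on $\mathbb R_+$ and $C^1$ on $(0,+\infty)$, and $\theta'(t)/t$ is nonincreasing and bounded. We also assume throughout that

- (A1) both potentials vanish at zero, $\theta_{\rm fid}$ is convex, and $\gamma:=\sup\theta_{\rm reg}$ is finite;
- (A2) $\mathsf S$ has at least two points, and $\sum_sg(s)\neq0$.

For instance, $\theta_{\rm fid}$ can be the square function, the Huber function, or a smoothed identity, and $\theta_{\rm reg}$ can be derived from the Tukey biweight or the Geman and McClure function. We let $\kappa\in\{1,2\}$ be the dimension of the affine hull of $\mathsf S$.

### 1.1. Motivation.

The local convergence theory of [16] rests on *cups*. A cup is a bounded open set that contains a single stationary point, which is a local minimizer, and on whose boundary $\Theta$ is constant. Cups are the regions covered in the first stage of flooding from a minimizer, and half-quadratic iterates cannot leave them. The same paper suggests random perturbations as a way out of shallow minimizers. In its experiments with functionals of the form (1.1), it exhibits spurious minimizers created by the null space of $\boldsymbol D$, and it excludes them with a Tikhonov term.

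This leads to a quantitative question. If the flooding is continued past the last cup, how far must the water rise before it reaches a better image? We call this rise the *depth* of the minimizer. It measures the perturbation needed to escape, and on finite state spaces the largest depth is the critical constant of logarithmic annealing schedules [7].

A natural guess is that the depth is $O(n)$. All the terms in (1.1) are local, so one could try to replace the current image by a better one progressively, paying only along a seam. We show that this guess is right for linear motion blur and wrong for every kernel with two-dimensional support.

### 1.2. Previous work.

The convergence of half-quadratic optimization is studied in [15, 16], and the capture property of majorization-minimization goes back to Jacobson and Fessler [9]. The edges of local minimizers of nonconvex regularized objectives are described by Nikolova [12]. Annealing for image restoration is considered in [6, 14]. These works do not determine how the depth grows with the image size.

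For lattice models with finitely many states per site and bounded local interactions, the seam argument is classical. It gives barriers, and logarithms of relaxation times, of at most surface order; see Martinelli [11] and the cut-width bound of Berger et al. [2]. The constants depend on the range of the interactions, so these bounds do not apply to (1.1). In the opposite direction, the sublevel sets of sparse regression problems can be disconnected when the design matrix is dense and random [5], but such matrices have no locality.

Lower bounds on the support of discrete harmonic functions [3] express a rigidity of null spaces related to the one we use. Rigidity of this type cannot account for our results, since a uniform blur has null vectors supported on a single row. We know of no earlier lower bound of order $N$ for the depth in deblurring with a fixed finite kernel.

### 1.3. Contributions.

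Our main result (Theorem 4.3) is that, when $\rho=0$, the largest depth over all data lies between $c\gamma n^\kappa$ and $C\gamma n^\kappa$ for large $n$, where $c$ and $C$ depend only on the kernel. The minimizers we construct also lie at least $c\gamma n^\kappa$ above the global minimum. Among the kernels used in [16], the $1\times9$ blur thus gives the order $\sqrt N$, whereas the $3\times3$ uniform blur and the $7\times7$ Gaussian blur give the order $N$. By contrast, when $\rho=0$ no cup is deeper than $2\gamma n$ (Proposition 2.4).

The data in Theorem 4.3 have uncontrolled amplitude. For uniform square kernels, a second construction gives depth of order $N$ with data bounded independently of $n$, for every $\rho\in[0,\rho_0/N]$ (Theorem 5.1).

We also bound every depth by $O(n(1+\rho^{-1/2}))$, uniformly in the data (Theorem 3.2). For uniform square kernels, $1/N$ is therefore the scale of the Tikhonov strength at which traps of volume order disappear.

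The lower bounds concern worst-case data and large $n$, and their constants are not optimized. We do not determine the exact order of the depth when $\rho N\to\infty$, nor do we classify the kernels for which bounded data suffice.

### 1.4. Organization.

Section 2 defines the depth and gives a criterion for the existence of deep minimizers. Section 3 contains the upper bounds. The lower bound for general kernels is proved in section 4, and section 5 treats bounded data.

## 2. Flooding beyond cups.

**Notation.** The *stencil* of $l\in\mathsf G$ is $\{l,l-e_1,l-e_2\}\cap\mathsf G$. Each pixel belongs to at most three stencils, and $\boldsymbol G_l\boldsymbol x=\boldsymbol 0$ if and only if $\boldsymbol x$ is constant on the stencil of $l$. We denote the first sum in (1.1) by $\Theta_{\rm fid}$, and we put $\Theta_{\rm cvx}:=\Theta_{\rm fid}+\rho\|\cdot\|^2$. The letters $c$ and $C$ denote positive constants that depend only on $g$.

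Let $\varphi(t):=\theta_{\rm fid}(|t|)$ and $L:=\sup_{t>0}\theta_{\rm fid}'(t)/t$. The function $\varphi$ is convex and grows at least linearly. Its derivative is $L$-Lipschitz, because it is odd and continuous, and for $0<s<t$,

$$0\leqslant\varphi'(t)-\varphi'(s)\leqslant(t-s)\,\varphi'(s)/s .$$

### 2.1. Barriers and depth.

**Definition 2.1.** *The* barrier *between two images is*

$$\operatorname{bar}(\boldsymbol x,\boldsymbol y):=\inf_{\boldsymbol\pi}\max_{t\in[0,1]}\Theta(\boldsymbol\pi(t))-\max\{\Theta(\boldsymbol x),\Theta(\boldsymbol y)\},$$

*where $\boldsymbol\pi$ ranges over the continuous paths from $\boldsymbol x$ to $\boldsymbol y$. The* depth *of a nonglobal local minimizer $\boldsymbol x^*$ is*

$$\operatorname{dep}(\boldsymbol x^*):=\inf\{\operatorname{bar}(\boldsymbol x^*,\boldsymbol y):\Theta(\boldsymbol y)<\Theta(\boldsymbol x^*)\}.$$

If $\Theta(\boldsymbol z)\leqslant\max\{\Theta(\boldsymbol x),\Theta(\boldsymbol y)\}+\eta$ with $\eta\geqslant0$, then concatenating paths gives

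$$\operatorname{bar}(\boldsymbol x,\boldsymbol y)\leqslant\eta+\max\{\operatorname{bar}(\boldsymbol x,\boldsymbol z),\operatorname{bar}(\boldsymbol z,\boldsymbol y)\}. \tag{2.1}$$

**Lemma 2.2.** *Suppose $\boldsymbol x$ and $\boldsymbol y$ differ in at most $k$ pixels. Let $t\in[0,1]$, $\boldsymbol z:=(1-t)\boldsymbol x+t\boldsymbol y$, and $J_t:=(1-t)\Theta_{\rm cvx}(\boldsymbol x)+t\Theta_{\rm cvx}(\boldsymbol y)-\Theta_{\rm cvx}(\boldsymbol z)\geqslant0$. Then*

$$\Theta(\boldsymbol z)\leqslant(1-t)\Theta(\boldsymbol x)+t\Theta(\boldsymbol y)-J_t+\gamma\min\{3k,N\}.$$

*In particular, $\operatorname{bar}(\boldsymbol x,\boldsymbol y)\leqslant\gamma\min\{3k,N\}$.*

*Proof.* At most $\min\{3k,N\}$ terms of the gradient regularizer vary along the segment, and each takes its values in $[0,\gamma]$. ∎

The next lemma shows that every flooded region has a bottom, even if the region is unbounded. Its proof is a recession argument of the kind developed in [1].

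**Lemma 2.3.** *On each connected component $\mathcal U$ of $\{\Theta<h\}$, the functional $\Theta$ attains its infimum, and it does so at a local minimizer.*

*Proof.* Write (1.1) as $\sum_k\theta_k(\|\boldsymbol A_k\boldsymbol x-\boldsymbol a_k\|)$, and let $(\boldsymbol x_p)_p$ be a minimizing sequence in $\mathcal U$. Passing to a subsequence, we may assume that each residual $\boldsymbol A_k\boldsymbol x_p-\boldsymbol a_k$ either converges or tends to infinity in norm. In the second case, the term belongs to the gradient regularizer and tends to its supremum $\gamma$.

Since the range of a matrix is closed, there is an image $\boldsymbol x^*$ at which all the convergent residuals take their limit values. On the segments $[\boldsymbol x_p,\boldsymbol x^*]$, these residuals converge uniformly, and the other terms are at most $\gamma$. Hence

$$\limsup_{p\to\infty}\ \max_{[\boldsymbol x_p,\boldsymbol x^*]}\Theta\leqslant\inf_{\mathcal U}\Theta<h .$$

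So $\boldsymbol x^*$ belongs to the open set $\mathcal U$ and minimizes $\Theta$ there. ∎

The following two propositions relate the depth to cups and to algorithms.

**Proposition 2.4.** *If $\rho=0$, the value of $\Theta$ on the boundary of a cup with bottom $\boldsymbol x^*$ is at most $\Theta(\boldsymbol x^*)+2\gamma n$.*

*Proof.* Exchanging the coordinates if necessary, assume that the second coordinate is not constant on $\mathsf S$. Then fewer than $n$ rows of $\boldsymbol D$ involve the $n$ pixels $j$ with $j_1=1$. So these pixels support a nonzero $\boldsymbol v\in\operatorname{null}(\boldsymbol D)$. Along the line $\boldsymbol x^*+\mathbb R\boldsymbol v$, at most $2n$ terms of $\Theta$ vary, each by at most $\gamma$. This line meets the boundary of the cup, because cups are bounded. ∎

Let $\overline\Theta(\boldsymbol x,\cdot)$ be the half-quadratic surrogate of [16, (2.15)]. It is a convex quadratic that majorizes $\Theta$ and equals $\Theta$ at $\boldsymbol x$. We call $\boldsymbol x\mapsto\boldsymbol y$ a *half-quadratic step* if $\overline\Theta(\boldsymbol x,\boldsymbol y)\leqslant\Theta(\boldsymbol x)$. This covers both exact and inexact iterations.

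**Proposition 2.5.** *Consider a finite sequence leading from a local minimizer $\boldsymbol x^*$ to a lower point. Suppose each step is either a half-quadratic step or a modification of at most $k$ pixels. Then $\Theta\geqslant\Theta(\boldsymbol x^*)+\operatorname{dep}(\boldsymbol x^*)-3\gamma k$ at some point of the sequence.*

*Proof.* Join consecutive points by segments. On the segment of a half-quadratic step from $\boldsymbol x$, we have $\Theta\leqslant\overline\Theta(\boldsymbol x,\cdot)\leqslant\Theta(\boldsymbol x)$. Lemma 2.2 applies to the other segments. ∎

Continuation schemes, which change the objective along the way, are not covered by this proposition.

### 2.2. A criterion for deep minimizers.

**Notation.** Let $E(\boldsymbol x)$ be the number of indices $l$ such that $\boldsymbol G_l\boldsymbol x\neq\boldsymbol 0$. Given a reference image $\boldsymbol x^0$ and a threshold $T>0$, we count the edges created and the edges erased in passing from $\boldsymbol x^0$ to $\boldsymbol x$:

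$$\begin{aligned}N_+(\boldsymbol x)&:=\#\{l:\boldsymbol G_l\boldsymbol x^0=\boldsymbol 0,\ \|\boldsymbol G_l\boldsymbol x\|>T\},\\ N_-(\boldsymbol x)&:=\#\{l:\boldsymbol G_l\boldsymbol x^0\neq\boldsymbol 0,\ \|\boldsymbol G_l\boldsymbol x\|\leqslant T\}.\end{aligned}$$

**Lemma 2.6.** *Let $\boldsymbol D\boldsymbol x^0=\boldsymbol D\boldsymbol x^1=\boldsymbol d$, and let $P>0$. Suppose that*

(i) *the numbers $(\gamma-\theta_{\rm reg}(T))N$, $\rho\|\boldsymbol x^0\|^2$, and $\rho\|\boldsymbol x^1\|^2$ are at most $\gamma P$;*

(ii) *$E(\boldsymbol x^1)\leqslant E(\boldsymbol x^0)-4P$;*

(iii) *if $\Theta_{\rm fid}(\boldsymbol x)\leqslant2\gamma N$ and $N_+(\boldsymbol x)\leqslant4P$, then $N_-(\boldsymbol x)<P$.*

*Then $\operatorname{bar}(\boldsymbol x^0,\boldsymbol x^1)\geqslant\gamma P$, and $\Theta$ has a local minimizer $\boldsymbol x^*$ such that*

$$\operatorname{dep}(\boldsymbol x^*)\geqslant\gamma P\qquad\text{and}\qquad\Theta(\boldsymbol x^*)\geqslant\inf\Theta+\gamma P .$$

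*Proof.* Put $E_0:=E(\boldsymbol x^0)$ and $h:=\gamma(E_0+2P)$. By (i) and (ii),

$$h\leqslant2\gamma N,\qquad\Theta(\boldsymbol x^0)\leqslant h-\gamma P,\qquad\Theta(\boldsymbol x^1)\leqslant\gamma(E_0-3P).$$

Any image $\boldsymbol x$ has $E_0+N_+(\boldsymbol x)-N_-(\boldsymbol x)$ gradients of norm greater than $T$. Thus, by (i),

$$\Theta(\boldsymbol x)\geqslant\gamma\big(E_0+N_+(\boldsymbol x)-N_-(\boldsymbol x)-P\big). \tag{2.2}$$

It follows that $N_+-N_-<3P$ on $\{\Theta<h\}$. So this set is covered by the two closed sets $\{N_+\leqslant4P\}$ and $\{N_-\geqslant P\}$, and by (iii) none of its points belongs to both.

Since $N_+(\boldsymbol x^0)=0$, the component $\mathcal U$ of $\boldsymbol x^0$ in $\{\Theta<h\}$ lies in the first set. Hence $N_-<P$ on $\mathcal U$, and (2.2) gives

$$\Theta>\gamma(E_0-2P)\geqslant\Theta(\boldsymbol x^1)+\gamma P\quad\text{on }\mathcal U .$$

In particular, $\boldsymbol x^1\notin\mathcal U$. Let $\boldsymbol x^*$ minimize $\Theta$ on $\mathcal U$ (Lemma 2.3). A path from $\boldsymbol x^*$ to a lower point, or from $\boldsymbol x^0$ to $\boldsymbol x^1$, leaves $\mathcal U$ and therefore reaches the level $h$. The conclusions follow from $\Theta(\boldsymbol x^*)\leqslant\Theta(\boldsymbol x^0)\leqslant h-\gamma P$. ∎

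## 3. Upper bounds.

### 3.1. Kernels supported on a line.

**Notation.** When $\kappa=1$, we let $\nu$ be a primitive integer vector normal to the line containing $\mathsf S$, and we put $\omega:=\|\nu\|_\infty$. The sets $\{j\in\mathsf G:\langle\nu,j\rangle=t\}$, $t\in\mathbb Z$, are called *layers*. A layer has at most $n$ pixels, and each row of $\boldsymbol D$ involves a single layer.

**Proposition 3.1.** *If $\kappa=1$, then $\operatorname{bar}(\boldsymbol x,\boldsymbol y)\leqslant(4\omega+3)\gamma n$ for all $\boldsymbol x$, $\boldsymbol y$, $\boldsymbol d$, and $\rho$.*

*Proof.* Assume $\Theta(\boldsymbol y)\leqslant\Theta(\boldsymbol x)$. Write $\Theta=\sum_t\Theta_t$, where $t$ ranges over an interval of integers. Here $\Theta_t$ collects the data and Tikhonov terms of layer $t$, together with the gradient terms whose index lies in that layer.

The numbers $\Theta_t(\boldsymbol y)-\Theta_t(\boldsymbol x)$ have a nonpositive sum. As in the cycle lemma [4], list them in cyclic order, starting just after an index where their partial sums are maximal. All the partial sums in the new order are nonpositive.

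Replace $\boldsymbol x$ by $\boldsymbol y$ one layer at a time, in this order. At each stage, at most two cuts separate the replaced layers from the others, and at most $4\omega n$ stencils straddle a cut. Every other term has the value that it has for $\boldsymbol y$ or for $\boldsymbol x$, according to whether its layer has been replaced. So $\Theta\leqslant\Theta(\boldsymbol x)+4\omega\gamma n$ at every stage. Consecutive stages differ in at most $n$ pixels, and Lemma 2.2 completes the proof. ∎

### 3.2. Effect of the amplitude and of the Tikhonov term.

For a general kernel, an abrupt seam can be very expensive. We use a gradual seam instead, after reducing the amplitude of the change at no cost.

**Theorem 3.2.** *For all images $\boldsymbol x$ and $\boldsymbol y$, all data, and all $\rho\geqslant0$,*

$$\operatorname{bar}(\boldsymbol x,\boldsymbol y)\leqslant Cn\Big(\gamma+\sqrt{L\gamma}\,\min\big\{\|\boldsymbol y-\boldsymbol x\|_\infty,\sqrt{\gamma/\rho}\,\big\}\Big),$$

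*with the convention $\gamma/0=+\infty$. In particular, if $\rho>0$, every nonglobal local minimizer has depth at most $C\gamma n(1+\sqrt{L/\rho})$.*

*Proof.* Fix $\sigma_0>0$, and put

$$\sigma:=\min\{\sigma_0,\sqrt{12\gamma/\rho}\,\},\qquad\ell:=\lceil\sigma\sqrt{L/\gamma}\,\rceil .$$

Let $\beta(a,b)$ be the supremum of $\operatorname{bar}(\boldsymbol x,\boldsymbol y)$ over the pairs for which $\boldsymbol u:=\boldsymbol y-\boldsymbol x$ is supported in an $a\times b$ rectangle and $\|\boldsymbol u\|_\infty\leqslant\sigma_0$. We show that

$$\beta(a,b)\leqslant\beta(\lfloor3a/4\rfloor,b)+C\gamma\ell a\qquad\text{if }a\geqslant\max\{b,8\ell\}. \tag{3.1}$$

The same inequality then holds with the coordinates exchanged. Starting from $a=b=n$, we repeatedly shorten the longer side until both sides are less than $8\ell$. At that point, $\beta(a,b)\leqslant3\gamma ab\leqslant24\gamma\ell n$. The longer side shrinks by a factor of $3/4$ or better every two steps, so $\beta(n,n)\leqslant C\gamma\ell n$, which is the theorem.

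*Step 1: reducing the amplitude.* Consider a pair in the definition of $\beta(a,b)$, and let $J:=J_{1/2}$ be as in Lemma 2.2. If $J>3\gamma ab$, the midpoint is no higher than the higher endpoint, and by (2.1) it suffices to treat the two halves. Since $\Theta_{\rm cvx}$ has a Lipschitz gradient, this bisection terminates. So we may assume that $J\leqslant3\gamma ab$.

Put $\boldsymbol r:=\boldsymbol D\boldsymbol x-\boldsymbol d$ and $\psi(m):=\varphi'(r(m)+\boldsymbol D\boldsymbol u(m))-\varphi'(r(m))$. A convex function with $L$-Lipschitz derivative satisfies

$$\varphi(s)\geqslant\varphi(t)+\varphi'(t)(s-t)+\frac{(\varphi'(s)-\varphi'(t))^2}{2L}.$$

Applying this with $t$ at the midpoint and $s$ at each endpoint, we obtain $J\geqslant\|\boldsymbol\psi\|^2/(8L)+\rho\|\boldsymbol u\|^2/4$. Since also $\|\boldsymbol u\|_\infty\leqslant\sigma_0$ and $b\leqslant a$,

$$\|\boldsymbol\psi\|\leqslant\sqrt{24L\gamma}\,a\qquad\text{and}\qquad\|\boldsymbol u\|\leqslant\sigma a. \tag{3.2}$$

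*Step 2: cutting.* Shift the first coordinate so that it ranges over $[1\,..\,a]$ on the rectangle. For each integer $t\in[a/4,a/2]$, define

$$\chi_t(j):=\min\{1,\max\{0,(j_1-t)/\ell\}\},\qquad\boldsymbol u_1:=\chi_t\boldsymbol u,\qquad\boldsymbol u_2:=\boldsymbol u-\boldsymbol u_1 .$$

There are at least $a/8$ such integers. Both $\boldsymbol u_1$ and $\boldsymbol u_2$ are admissible differences for $\beta(\lfloor3a/4\rfloor,b)$. Let

$$\Gamma_t:=\Theta(\boldsymbol x+\boldsymbol u_1)+\Theta(\boldsymbol x+\boldsymbol u_2)-\Theta(\boldsymbol x)-\Theta(\boldsymbol y).$$

By (2.1), applied with $\boldsymbol z$ the lower of $\boldsymbol x+\boldsymbol u_1$ and $\boldsymbol x+\boldsymbol u_2$, it suffices to find $t$ such that $\Gamma_t\leqslant C\gamma\ell a$.

The Tikhonov term makes a nonpositive contribution to $\Gamma_t$, by convexity at each pixel. A gradient term contributes only if its stencil meets the rectangle and $t<l_1\leqslant t+\ell$. Together, these terms contribute at most $2\gamma\ell(b+1)\leqslant4\gamma\ell a$.

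For the data term, write $\boldsymbol D\boldsymbol u_1=\chi_t\boldsymbol D\boldsymbol u+\boldsymbol\zeta_t$, where

$$\zeta_t(m)=\sum_sg(s)\big(\chi_t(m+s)-\chi_t(m)\big)u(m+s).$$

Fix $m$, and let $p:=r+\chi_t\boldsymbol D\boldsymbol u$ and $p':=r+(1-\chi_t)\boldsymbol D\boldsymbol u$, all evaluated at $m$. Then

$$\begin{aligned}\varphi(p+\zeta_t)+\varphi(p'-\zeta_t)&\leqslant\varphi(p)+\varphi(p')+\zeta_t\big(\varphi'(p)-\varphi'(p')\big)+L\zeta_t^2\\&\leqslant\varphi(r)+\varphi(r+\boldsymbol D\boldsymbol u)+|\zeta_t\psi|+L\zeta_t^2 .\end{aligned}$$

Let $U(m):=\sum_s|g(s)s_1u(m+s)|$. We have $|\zeta_t|\leqslant U/\ell$, $\sum_t|\zeta_t|\leqslant U$, and $\|U\|\leqslant C\|\boldsymbol u\|$. Averaging over $t$ gives

$$\min_t\Gamma_t\leqslant4\gamma\ell a+\frac8a\Big(\|U\|\,\|\boldsymbol\psi\|+\frac L\ell\|U\|^2\Big).$$

By (3.2) and the inequality $L\sigma^2\leqslant\gamma\ell^2$, the right-hand side is at most $C\gamma\ell a$. This proves (3.1). ∎

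## 4. The depth for general kernels.

In this section, $\rho=0$ and $\mathcal N:=\operatorname{null}(\boldsymbol D)$. We first find a null vector $\boldsymbol v$ and a large set of pixels on which no null vector can pass gradually from $\boldsymbol 0$ to $\boldsymbol v$. We then design data that reward agreement with $\boldsymbol 0$ on one part of this set and agreement with $\boldsymbol v$ on the other.

### 4.1. Rigidity of the null space.

**Notation.** We define a working region $\mathsf W$ and a set $\mathcal E$ of candidate pixels.

- If $\kappa=2$, then $\mathsf W:=\mathsf G$, and $\mathcal E$ consists of the pixels whose two coordinates are even.
- If $\kappa=1$, choose a pixel with even coordinates closest to the center of $\mathsf G$, and let $t_0$ be the index of its layer. Then $\mathsf W$ is the union of the layers with $|t-t_0|\leqslant\omega$, and $\mathcal E$ consists of the pixels of layer $t_0$ with even coordinates.

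In both cases, $|\mathcal E|\geqslant cn^\kappa$. The stencils of the elements of $\mathcal E$ are disjoint three-pixel subsets of $\mathsf W$. Multiplication by the indicator function of $\mathsf W$ maps $\mathcal N$ into itself.

Let $\mathcal T$ be the set of indices $l\neq(1,1)$ whose stencil meets $\mathsf W$. Let $R$ be the dimension of the space obtained by restricting the elements of $\mathcal N$ to the union of these stencils. Then

$$R\leqslant Cn^{\kappa-1}. \tag{4.1}$$

Indeed, distinct translates of $g$ are linearly independent, so $\boldsymbol D$ has full row rank and $\dim\mathcal N\leqslant Cn$. If $\kappa=1$, only a bounded number of layers is involved, and on each layer a null vector obeys a linear recurrence of bounded order.

For $l\in\mathcal E$, let $\lambda_l$ be the linear form $\boldsymbol u\mapsto u(l)-u(l-e_1)$ on $\mathcal N$. For $\mathcal F\subseteq\mathcal E$, let $\Lambda(\mathcal F)$ be the span of $\{\lambda_l:l\in\mathcal F\}$, and let $r(\mathcal F)\leqslant R$ be its dimension.

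**Lemma 4.1.** *Every nonempty $\mathcal F\subseteq\mathcal E$ satisfies $r(\mathcal F)\geqslant1$. If $\kappa=2$, then $r(\mathcal F)\geqslant|\mathcal F|^{1/2}$.*

*Proof.* Fix an edge of the convex hull of $\mathsf S$ (the hull itself if $\kappa=1$). Suppose no two points of $\mathcal F'\subseteq\mathcal E$ lie on a line parallel to this edge. We claim that the forms $\lambda_l$, $l\in\mathcal F'$, are linearly independent.

Suppose $\sum_{l\in\mathcal F'}b_l\lambda_l=0$, and consider the Laurent polynomials $b(z):=\sum_lb_lz^l$ and $\hat g(z):=\sum_sg(s)z^s$. A linear form that vanishes on $\mathcal N$ is a combination of the rows of $\boldsymbol D$. So $\hat g$ divides $(1-z_1^{-1})b$. Since $\hat g(1,1)\neq0$, the prime element $1-z_1^{-1}$ does not divide $\hat g$, and hence $\hat g$ divides $b$.

The Newton polygon of a product is the Minkowski sum of the Newton polygons of the factors [13]. If $b\neq0$, its Newton polygon therefore has an edge parallel to the chosen one. The endpoints of this edge belong to $\mathcal F'$, a contradiction. This proves the claim.

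Taking for $\mathcal F'$ a singleton gives the first assertion. If $\kappa=2$, choose two nonparallel edges. A pixel is determined by the two lines through it in these directions. So $\mathcal F$ meets at least $|\mathcal F|^{1/2}$ lines in one of the directions, and we apply the claim with one point from each of these lines. ∎

The constants in Lemma 4.1 and (4.1) are too crude to give rigidity on all of $\mathcal E$. We get around this by passing to an extremal subset, in the way that expanding subgraphs are extracted in graph theory [10].

**Lemma 4.2.** *There are a set $\Omega\subseteq\mathcal E$ with $|\Omega|\geqslant cn^\kappa$ and a vector $\boldsymbol v\in\mathcal N$ supported in $\mathsf W$ such that the sets $\mathcal Z(\boldsymbol u):=\{l\in\Omega:\lambda_l(\boldsymbol u)=0\}$ satisfy*

$$|\mathcal Z(\boldsymbol u)|^{2/3}+|\mathcal Z(\boldsymbol u-\boldsymbol v)|^{2/3}\leqslant|\Omega|^{2/3}\qquad\text{for all }\boldsymbol u\in\mathcal N. \tag{4.2}$$

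*Proof.* Let $\Omega$ minimize $r(\mathcal F)/|\mathcal F|^{2/3}$ over the nonempty sets $\mathcal F\subseteq\mathcal E$. The minimum is at most $R/|\mathcal E|^{2/3}$. By Lemma 4.1, it follows that $|\Omega|\geqslant|\mathcal E|/R^{3/2}$ if $\kappa=1$, and that $|\Omega|\geqslant|\mathcal E|^4/R^6$ if $\kappa=2$. In both cases, (4.1) gives $|\Omega|\geqslant cn^\kappa$.

There are finitely many nonzero spaces of the form $\Lambda(\mathcal F)\cap\Lambda(\mathcal F')$ with $\mathcal F,\mathcal F'\subseteq\Omega$. The annihilator of each is a proper subspace of $\mathcal N$. Choose $\boldsymbol v$ outside all these annihilators. Multiplying $\boldsymbol v$ by the indicator function of $\mathsf W$ does not change the numbers $\lambda_l(\boldsymbol v)$, so we may assume that $\boldsymbol v$ is supported in $\mathsf W$.

Let $\mathcal F:=\mathcal Z(\boldsymbol u)$ and $\mathcal F':=\mathcal Z(\boldsymbol u-\boldsymbol v)$. Every form in $\Lambda(\mathcal F)\cap\Lambda(\mathcal F')$ vanishes at $\boldsymbol u$ and at $\boldsymbol u-\boldsymbol v$, and hence at $\boldsymbol v$. So this intersection is trivial, and $r(\mathcal F)+r(\mathcal F')\leqslant r(\Omega)$. The choice of $\Omega$ gives $r(\mathcal F)\geqslant r(\Omega)(|\mathcal F|/|\Omega|)^{2/3}$, and likewise for $\mathcal F'$. This yields (4.2). ∎

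### 4.2. The dichotomy.

**Theorem 4.3.** *Let $\rho=0$, and let $\Delta_n$ be the supremum of $\operatorname{dep}(\boldsymbol x^*)$ over all data and all nonglobal local minimizers $\boldsymbol x^*$. There are positive constants $c$, $C$, and $n_0$, depending only on $g$, such that*

$$c\gamma n^\kappa\leqslant\Delta_n\leqslant C\gamma n^\kappa\qquad\text{for all }n\geqslant n_0 .$$

*The minimizer giving the lower bound can be chosen so that $\Theta(\boldsymbol x^*)\geqslant\inf\Theta+c\gamma n^\kappa$.*

*Proof.* The upper bound follows from Proposition 3.1 if $\kappa=1$, and from Lemma 2.2 if $\kappa=2$. For the lower bound, take $\Omega$ and $\boldsymbol v$ from Lemma 4.2, and put $\epsilon:=10^{-5}$ and $P:=\epsilon|\Omega|$. By (4.1), we have $18R<P/2$ for large $n$. We construct images that satisfy the hypotheses of Lemma 2.6.

*Step 1: splitting $\Omega$.* We use a sampling argument in the manner of Vapnik and Chervonenkis [17]. Each set $\mathcal Z(\boldsymbol u)$ equals $\{l\in\Omega:\lambda_l\in\Lambda(\mathcal F)\}$ for some $\mathcal F\subseteq\Omega$ with at most $R$ elements. So there are at most $(|\Omega|+1)^R$ such sets.

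Place each element of $\Omega$ in $\Omega_0$ with probability $1/3$, independently, and let $\Omega_1:=\Omega\setminus\Omega_0$. For any fixed $\mathcal Y\subseteq\Omega$, Hoeffding's inequality [8] gives

$$\Pr\big(\big||\mathcal Y\cap\Omega_0|-|\mathcal Y|/3\big|>P\big)\leqslant2\exp(-2\epsilon^2|\Omega|).$$

Moreover, $R\log(|\Omega|+1)=o(|\Omega|)$. So for large $n$ there is a splitting such that

$$|\Omega_0|\leqslant\tfrac13|\Omega|+P\quad\text{and}\quad|\Omega_0\setminus\mathcal Z(\boldsymbol u)|\geqslant\tfrac13|\Omega\setminus\mathcal Z(\boldsymbol u)|-P\quad\text{for all }\boldsymbol u\in\mathcal N. \tag{4.3}$$

*Step 2: neutralizing the other gradients.* Partition $\mathsf W$ into *cells*, namely, the stencils of the elements of $\Omega$ and the remaining single pixels. Given a real number $\xi_K$ for each cell $K$, define

$$w(j):=\begin{cases}\xi_K-v(j)&\text{if }j\in K\text{ and }K\text{ is the stencil of an element of }\Omega_1,\\ \xi_K&\text{if }j\in K\text{ and }K\text{ is any other cell},\\0&\text{if }j\notin\mathsf W.\end{cases}$$

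Thus $\boldsymbol G_l\boldsymbol w=\boldsymbol 0$ for $l\in\Omega_0$, and $\boldsymbol G_l(\boldsymbol w+\boldsymbol v)=\boldsymbol 0$ for $l\in\Omega_1$. Both gradients vanish for $l\notin\mathcal T$. We claim that $\boldsymbol\xi$ can be chosen so that

$$\#\{l\in\mathcal T\setminus\Omega:\boldsymbol G_l(\boldsymbol w+\boldsymbol u)=\boldsymbol 0\}\leqslant18R\qquad\text{for all }\boldsymbol u\in\mathcal N. \tag{4.4}$$

The stencil of an index $l\in\mathcal T\setminus\Omega$ is not contained in a cell. Indeed, it has at least two pixels, and if $l=l'-e_i$ with $l'\in\Omega$, it contains $l'-e_1-e_2$. So it has a pixel $j$ in a cell $K$ and a pixel $j'$ in a set $K'$, which is either another cell or the exterior $\mathsf G\setminus\mathsf W$. We put $\xi_{K'}:=0$ for the exterior. The equation $\boldsymbol G_l(\boldsymbol w+\boldsymbol u)=\boldsymbol 0$ implies

$$\xi_K-\xi_{K'}=u(j')-u(j)+b_l, \tag{4.5}$$

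where $b_l$ depends on neither $\boldsymbol\xi$ nor $\boldsymbol u$.

Let $\mathcal I\subseteq\mathcal T\setminus\Omega$ have more than $18R$ elements, and regard each $l\in\mathcal I$ as a link between $K$ and $K'$. A cell meets at most nine stencils, so at least $|\mathcal I|/9$ cells are incident to these links. A connected component with $k$ such cells contributes $k$ to the rank of the left-hand sides of (4.5) if it contains the exterior, and $k-1\geqslant k/2$ otherwise. This rank is therefore at least $|\mathcal I|/18>R$.

As $\boldsymbol u$ varies, the right-hand sides range over an affine space of dimension at most $R$. So the vectors $\boldsymbol\xi$ for which the equations indexed by $\mathcal I$ have a solution lie in a proper affine subspace. Any $\boldsymbol\xi$ outside these finitely many subspaces satisfies (4.4).

*Step 3: choosing the data.* Choose $T$ so that condition (i) of Lemma 2.6 holds. For $\alpha>0$, set

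$$\boldsymbol x^0:=\alpha\boldsymbol w,\qquad\boldsymbol x^1:=\alpha(\boldsymbol w+\boldsymbol v),\qquad\boldsymbol d:=\alpha\boldsymbol D\boldsymbol w .$$

Taking $\boldsymbol u=\boldsymbol 0$ in (4.2) shows that $\lambda_l(\boldsymbol v)\neq0$ for all $l\in\Omega$. Together with (4.4), this gives $E(\boldsymbol x^0)\geqslant|\mathcal T|-|\Omega_0|-18R$. Also, $E(\boldsymbol x^1)\leqslant|\mathcal T|-|\Omega_1|$. Therefore, by (4.3),

$$E(\boldsymbol x^0)-E(\boldsymbol x^1)\geqslant|\Omega|/3-2P-18R\geqslant4P,$$

which is condition (ii).

For $\mathcal F\subseteq\mathsf G$, consider the linear system

$$\boldsymbol D\boldsymbol y=\boldsymbol D\boldsymbol w,\qquad\boldsymbol G_l\boldsymbol y=\boldsymbol 0\quad(l\in\mathcal F). \tag{4.6}$$

There are finitely many such systems, so the least-squares residuals of the inconsistent ones have a positive lower bound. Now let $\boldsymbol x$ satisfy $\Theta_{\rm fid}(\boldsymbol x)\leqslant2\gamma N$, and put $\mathcal F:=\{l:\|\boldsymbol G_l\boldsymbol x\|\leqslant T\}$. Since $\theta_{\rm fid}$ is unbounded, the residual of $\boldsymbol y=\boldsymbol x/\alpha$ in (4.6) is $O(1/\alpha)$, uniformly in $\boldsymbol x$. Hence we can fix $\alpha$ so large that (4.6) is consistent for every such $\boldsymbol x$. In other words, there is a $\boldsymbol u\in\mathcal N$ such that $\boldsymbol G_l(\boldsymbol w+\boldsymbol u)=\boldsymbol 0$ for all $l\in\mathcal F$. In particular,

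$$\mathcal F\cap\Omega_0\subseteq\mathcal Z(\boldsymbol u)\qquad\text{and}\qquad\mathcal F\cap\Omega_1\subseteq\mathcal Z(\boldsymbol u-\boldsymbol v).$$

Suppose in addition that $N_+(\boldsymbol x)\leqslant4P$. Then $|\Omega_0\setminus\mathcal Z(\boldsymbol u)|\leqslant4P$, and so $|\mathcal Z(\boldsymbol u)|\geqslant(1-15\epsilon)|\Omega|$ by (4.3). It follows from (4.2) that

$$|\mathcal Z(\boldsymbol u-\boldsymbol v)|\leqslant(15\epsilon)^{3/2}|\Omega|<P/2 .$$

The indices counted by $N_-(\boldsymbol x)$ lie in $\mathcal F\cap\Omega_1$ or in $\mathcal F\cap(\mathcal T\setminus\Omega)$. Using (4.4), we obtain $N_-(\boldsymbol x)<P/2+18R<P$. So condition (iii) holds, and Lemma 2.6 completes the proof. ∎

*Remark 1.* When $\kappa=2$, the flood from these minimizers becomes unbounded after a rise of at most $2\gamma n$, by the proof of Proposition 2.4. It must nevertheless rise by order $\gamma n^2$ before it reaches a lower point. So the level at which cups cease to exist can be far below the level at which capture ends.

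## 5. Bounded data and the critical Tikhonov strength.

We now consider the uniform kernel $g=q^{-2}$ on $\mathsf S=[0\,..\,q-1]^2$. The construction superposes a horizontal and a vertical oscillation, both invisible to the blur. Apart from few exceptions, erasing an edge requires releasing both its row and its column. The cost of doing so is linear in the number of released lines, whereas the gain is quadratic.

**Theorem 5.1.** *Let $g$ be the uniform $q\times q$ kernel, $q\geqslant2$, and let $\epsilon:=10^{-3}q^{-4}$. There are positive constants $B$, $\rho_0$, and $n_0$, depending only on $q$, $\theta_{\rm fid}$, and $\theta_{\rm reg}$, with the following property. For every $n\geqslant n_0$ there are data with $\|\boldsymbol d\|_\infty\leqslant B$ such that, for every $\rho\in[0,\rho_0/N]$, the functional $\Theta$ has a local minimizer $\boldsymbol x^*$ satisfying*

$$\operatorname{dep}(\boldsymbol x^*)\geqslant\epsilon\gamma N\qquad\text{and}\qquad\Theta(\boldsymbol x^*)\geqslant\inf\Theta+\epsilon\gamma N .$$

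*Proof.* We apply Lemma 2.6 with $P:=\epsilon N$. Let $M:=10/\epsilon$, and choose $T$ so that $\theta_{\rm reg}(T)\geqslant(1-\epsilon)\gamma$. Since $\varphi$ grows at least linearly, there is a constant $C_1>0$, independent of $n$ and $\boldsymbol d$, such that

$$\Theta_{\rm fid}(\boldsymbol x)\leqslant2\gamma N\quad\Longrightarrow\quad8q^2\|\boldsymbol D\boldsymbol x-\boldsymbol d\|_1\leqslant C_1N. \tag{5.1}$$

Put $\alpha:=C_1M^2$.

*Step 1: the two images.* We write pixels as $(i,t)$. Let $p(i):=2(i\bmod q)-(q-1)$ and $f(t):=t\bmod qM$, and define

$$v(i,t):=p(i)f(t)+f(i)p(t).$$

Any $q$ consecutive values of $p$ sum to zero, so $\boldsymbol D\boldsymbol v=\boldsymbol 0$. Also, $\|\boldsymbol v\|_\infty\leqslant2q^2M$. Let $n_1:=\lfloor n/4\rfloor$ and $n_2:=n_1+\lceil n/M\rceil$, and set

$$\chi(i,t):=\min\Big\{1,\max\Big\{0,\frac{\min\{i,t\}-n_1}{n_2-n_1}\Big\}\Big\},$$

$$\boldsymbol x^0:=\alpha n\,\chi\boldsymbol v,\qquad\boldsymbol x^1:=\alpha n\,(\chi-1)\boldsymbol v,\qquad\boldsymbol d:=\boldsymbol D\boldsymbol x^0=\boldsymbol D\boldsymbol x^1 .$$

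Since $\boldsymbol D\boldsymbol v=\boldsymbol 0$,

$$|d(m)|=\frac{\alpha n}{q^2}\Big|\sum_{s\in\mathsf S}\big(\chi(m+s)-\chi(m)\big)v(m+s)\Big|\leqslant2\alpha q^3M^2=:B .$$

Both $\|\boldsymbol x^0\|^2$ and $\|\boldsymbol x^1\|^2$ are at most $(2\alpha q^2M)^2N^2$. So condition (i) holds with $\rho_0:=\epsilon\gamma/(2\alpha q^2M)^2$.

*Step 2: counting edges.* Split $[1\,..\,n]$ into intervals of $qM$ consecutive integers (the last may be shorter), and split each interval into residue classes modulo $q$. We call the resulting sets *packets*. There are at most $n/M+q$ packets, each with at most $M$ elements.

Let $V(i,t):=v(i,t)-v(i-1,t)$. If $t\neq t'$ lie in the same packet, then

$$|V(i,t)-V(i,t')|=|p(i)-p(i-1)|\,|f(t)-f(t')|\geqslant2. \tag{5.2}$$

Let $\mathsf Q:=[n_2+1\,..\,n]^2$, so that $|\mathsf Q|\geqslant0.55N$ for large $n$. On $\mathsf Q$, the gradient of $\boldsymbol x^1$ vanishes, and the first component of the gradient of $\boldsymbol x^0$ is $\alpha nV$. By (5.2), for each $i$ the function $V(i,\cdot)$ vanishes at most once per packet. Hence, for large $n$,

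$$E(\boldsymbol x^0)-E(\boldsymbol x^1)\geqslant|\mathsf Q|-n(n/M+q)-(N-|\mathsf Q|)\geqslant4P,$$

which is condition (ii).

*Step 3: transport along lines.* Let $\boldsymbol x$ satisfy $\Theta_{\rm fid}(\boldsymbol x)\leqslant2\gamma N$ and $N_+(\boldsymbol x)\leqslant4P$. Put $\boldsymbol u:=\boldsymbol x-\boldsymbol x^0$ and $W(i,t):=u(i,t)-u(i-1,t)$. For $2\leqslant i\leqslant n-q$ and $1\leqslant t\leqslant n-q$, let

$$Y(i,t):=W(i+q,t+q)-W(i+q,t)-W(i,t+q)+W(i,t),$$

and let $Y:=0$ elsewhere. The mixed difference of $\boldsymbol u$ with step $q$ equals $q^2$ times the mixed difference of $\boldsymbol D\boldsymbol u$ with step $1$. So (5.1) gives $\|Y\|_1\leqslant8q^2\|\boldsymbol D\boldsymbol u\|_1\leqslant C_1N$.

Call a packet $\Pi$ *light* if $\sum_{t\in\Pi}\sum_i|Y(i,t)|\leqslant\alpha n$. The other packets contain at most $MC_1n/\alpha=n/M$ integers in total. If $t,t'$ lie in a light packet and $i\equiv i'\pmod q$ with $i,i'\in[2\,..\,n]$, then telescoping yields

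$$|W(i,t)-W(i,t')-W(i',t)+W(i',t')|\leqslant\alpha n. \tag{5.3}$$

Fix a residue class modulo $q$. For large $n$, it has at least $n/(5q)$ elements $i'$ in $[2\,..\,n_1]$, and the gradient of $\boldsymbol x^0$ vanishes at all the corresponding pixels $(i',t)$. For each light packet $\Pi$, choose among these elements one, say $i_\Pi$, that minimizes the number of $t\in\Pi$ with $\|\boldsymbol G_{(i_\Pi,t)}\boldsymbol x\|>T$.

Call $t$ *tied* for this class if it lies in a light packet $\Pi$ and $\|\boldsymbol G_{(i_\Pi,t)}\boldsymbol x\|\leqslant T$. By averaging, the number of $t$ that are not tied is at most

$$\frac nM+\frac{5q}{n}N_+(\boldsymbol x)\leqslant21q\epsilon n .$$

Let $i$ belong to the class. Suppose that two distinct tied elements $t,t'$ of a packet $\Pi$ give pixels $(i,t),(i,t')\in\mathsf Q$ at which the gradient of $\boldsymbol x$ has norm at most $T$. Then $|W+\alpha nV|\leqslant T$ at these two pixels, and $|W|\leqslant T$ at $(i_\Pi,t)$ and $(i_\Pi,t')$. By (5.2) and (5.3), we get $2\alpha n-4T\leqslant\alpha n$, which is false for large $n$. So for each $i$ there is at most one such tied element per packet.

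*Step 4: conclusion.* Let $\mathcal F$ be the set of pixels of $\mathsf Q$ at which the gradient of $\boldsymbol x$ has norm at most $T$. Let $\mathcal A_2$ be the set of $t$ that fail to be tied for at least one of the $q$ classes. By Step 3, $|\mathcal A_2|\leqslant21q^2\epsilon n$, and at most $n(n/M+q)$ pixels of $\mathcal F$ have their second coordinate outside $\mathcal A_2$.

The construction is symmetric in the two coordinates. The same argument, applied to the second component of the gradient, gives a set $\mathcal A_1$ with the same properties for the first coordinate. Therefore,

$$|\mathcal F|\leqslant|\mathcal A_1|\,|\mathcal A_2|+2n(n/M+q).$$

Outside $\mathsf Q$, the gradient of $\boldsymbol x^0$ is nonzero at no more than $2n(n_2-n_1)$ pixels. Altogether,

$$N_-(\boldsymbol x)\leqslant441q^4\epsilon^2N+4N/M+2(q+1)n=0.841\,\epsilon N+2(q+1)n .$$

This is less than $P$ for large $n$. So condition (iii) holds, and Lemma 2.6 applies. ∎

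Combining Theorems 3.2 and 5.1 with Lemma 2.2 locates the critical scale of the Tikhonov strength.

**Corollary 5.2.** *Fix a uniform $q\times q$ kernel with $q\geqslant2$ and the two potentials, and let $B$ and $\rho_0$ be as in Theorem 5.1. As $n\to\infty$, the supremum of the depth over the data satisfying $\|\boldsymbol d\|_\infty\leqslant B$ is of order $N$ if $\rho N\leqslant\rho_0$, and it is $o(N)$ if $\rho N\to\infty$.*

*Remark 2.* Both alternatives in Theorem 3.2 are sharp at the point where the barrier reaches volume order. First, $\rho^{-1/2}$ cannot be replaced by $\rho^{-s}$ with $s<1/2$, as the choice $\rho=\rho_0/N$ shows. Second, by Theorem 3.2, two images separated by a barrier of order $N$ must differ by at least a constant times $n$ at some pixel. The images $\boldsymbol x^0$ and $\boldsymbol x^1$ above are separated by such a barrier, and they differ by $O(n)$ everywhere.
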